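\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning Distributions over Quantum Measurement Outcomes\\ with Limited Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning the outcome distributions of $M$ known $K$-outcome measurements on an unknown $d$-dimensional state, each to total variation distance $\epsilon$, when at most $t$ copies can be measured jointly. Earlier procedures with polylogarithmic dependence on $M$ and $d$ measure on the order of $K/\epsilon^2$ or more copies at once, which is the cost of \textit{learning} one distribution. We show that the true threshold, up to logarithmic factors, is $\sqrt K/\epsilon^2$, the cost of \textit{testing} one. Below it, $M^{\Omega(1)}$ copies are needed once $M$ and $d$ are large enough. Above it, for small $\epsilon$, $M\geq1/\epsilon^2$ and $d\geq K/\epsilon^4$, the sample complexity is
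\[
\frac{K}{\epsilon^2}+\frac{K^2}{\epsilon^4\max\{t,K\}}
\]
up to factors polylogarithmic in $M$, $K$, $d$ and $1/\epsilon$. In an intermediate range of $t$ the bounds match up to a constant and are independent of $M$ and $d$. Our procedures receive the measurements in advance, and we do not bound their running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Learning about a quantum state $\rho$ consumes two resources: the total number of copies, and the number $t$ of copies that must be stored and measured together. For full tomography in dimension $d$, the exchange rate between them is known. At small error $\epsilon$ the sample complexity is $\Theta(d^2/\epsilon^2+d^3/(\sqrt t\epsilon^2))$ \cite{CLL,KLMR}.

\textit{Shadow tomography} \cite{Aar} asks only for the acceptance probabilities of $M$ two-outcome measurements, and polylogarithmically many copies suffice. Gong and Aaronson \cite{GA} extended the problem to measurements with $K$ outcomes, where whole distributions must be learned. Building on \cite{BO}, they solved it with $\tilde O(K\log^2M\log d/\epsilon^4)$ copies, of which $\tilde O(K\log^2M/\epsilon^2)$ are measured at a time. The recent dimension-free protocols of Jeronimo, Huang, and Liu \cite{JHL} and Grewal et al.\ \cite{GPSTW} reduce the total to $O(K\log^2(MK)/\epsilon^2)$: one estimates the Walsh coefficients of each distribution to accuracy $\epsilon/\sqrt K$.

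In both approaches, one joint measurement acts on enough copies to learn an entire distribution. Gong and Aaronson asked what can be done with more restricted measurements \cite[Section 6, question (4)]{GA}. Single-copy measurements are exponentially worse already for $K=2$ \cite{CCHL}. What remains is to find how large $t$ has to be, and what each further increase in $t$ buys. We answer both questions up to logarithmic factors.

\subsection{Our Results}\label{sec:results}

A \textit{$t$-copy protocol} repeatedly measures a \textit{batch} of at most $t$ fresh copies of $\rho$ with a finite-outcome POVM. It keeps only classical information between batches, and it may choose each batch size and each POVM adaptively and at random.

\begin{problem}\label{prob:main}
(Shadow Tomography of $K$-outcome Measurements with Bounded Batches) We are given POVMs $\M_i=(E_{i,1},\dots,E_{i,K})$ on $\mathbb C^d$ for $i\in[M]$, and copies of an unknown state $\rho$. Let $\bm p_i=(\Tr(E_{i,j}\rho))_{j\in[K]}$. Using a $t$-copy protocol, output distributions $\bm q_1,\dots,\bm q_M$ such that, with probability at least $2/3$, $d_{TV}(\bm p_i,\bm q_i)\leq\epsilon$ for all $i$.
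\end{problem}

Let $N_t$ be the least $N$ such that every list of measurements has a protocol for Problem~\ref{prob:main} that never uses more than $N$ copies. Throughout, $M,K,d\geq2$, $0<\epsilon\leq1/10$, logarithms are natural, and
\[
L=\log(MK/\epsilon).
\]
We write $C$ for a sufficiently large and $\epsilon_0$ for a sufficiently small absolute constant. Our first main result determines $N_t$ once $t$ exceeds roughly $\sqrt K/\epsilon^2$.

\begin{theorem}\label{thm:main}
Suppose $\epsilon\leq\epsilon_0$, $M\geq1/\epsilon^2$, $d\geq K/\epsilon^4$, and $t\geq C\sqrt KL/\epsilon^2$. Then
\[
N_t=\tilde\Theta\left(\frac K{\epsilon^2}+\frac{K^2}{\epsilon^4\max\{t,K\}}\right),
\]
where $\tilde\Theta$ hides a $\mathrm{poly}(L,\log d)$ factor. If in addition $\max\{K\log(1/\epsilon),C\sqrt KL^2/\epsilon^2\}\leq t\leq K/(L\epsilon^2)$, then $N_t=\Theta(K^2/(t\epsilon^4))$ with absolute constants.
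\end{theorem}

Our second main result shows that the polylogarithmic dependence on $M$ is lost just below this range.

\begin{theorem}\label{thm:threshold}
Suppose $t\leq(\sqrt{K\log M}+\log M)/(500\epsilon^2)$ and $d\geq200KMt^22^t$. Then
\[
N_t=\Omega\left(\frac{M^{1/5}}{\sqrt{t+\log M}}\right).
\]
\end{theorem}

The hard instance has $O(t+\log(MK))$ qubits. Hence no protocol with batches this small has sample complexity $\mathrm{poly}(K,\log M,\log d,1/\epsilon)$. Under the hypotheses of the two theorems, and ignoring logarithmic factors, there are four regimes. The second is empty when $K<1/\epsilon^4$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Batch size & Sample complexity\\\hline
$t\lesssim\sqrt K/\epsilon^2$ & $M^{\Omega(1)}$ for large $M$\\
$\sqrt K/\epsilon^2\lesssim t\lesssim K$ & $K/\epsilon^4$\\
$\max\{K,\sqrt K/\epsilon^2\}\lesssim t\lesssim K/\epsilon^2$ & $K^2/(t\epsilon^4)$\\
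$t\gtrsim K/\epsilon^2$ & $K/\epsilon^2$
\end{tabular}
\end{center}
Thus the rate $K/\epsilon^4$ of \cite{GA} can be reached with batches that are smaller by a factor $\sqrt K$. In contrast, the classical rate $K/\epsilon^2$ requires batches nearly as large as the whole sample.

Theorem~\ref{thm:main} combines two upper bounds and one lower bound.

\begin{theorem}\label{thm:logd}
If $t\geq C\sqrt K\log M/\epsilon^2$, then
\[
N_t=O\left(\frac{K\log d}{\epsilon^4}+\frac{\sqrt K\log^3M}{\epsilon^2}\right).
\]
\end{theorem}

Theorems~\ref{thm:threshold} and~\ref{thm:logd} locate the threshold to within a factor $O(\min\{\sqrt K,\sqrt{\log M}\})$.

\begin{theorem}\label{thm:dimfree}
Let $1/L\leq a\leq1/2$ and $t\geq C\sqrt KL/(a\epsilon^2)$. Then, in every dimension,
\[
N_t=O\left(aL\cdot\frac{K^2}{t\epsilon^4}+\frac{KL}{\epsilon^2}+\frac{\sqrt KL^3}{a\epsilon^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
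If $\epsilon\leq\epsilon_0$, $M\geq1/\epsilon^2$, and $d\geq K/\epsilon^4$, then for every $t\geq1$,
\[
N_t=\Omega\left(\frac{K^2}{\epsilon^4(t+K\log(1/\epsilon))}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Theorem~\ref{thm:tradeoff} and the classical bound $\Omega(K/\epsilon^2)$ for one distribution \cite{Can}. For the first upper bound, use Theorem~\ref{thm:logd} when $t\leq K$, and Theorem~\ref{thm:dimfree} with $a=1/2$ otherwise. For the second, take $a=1/L$. The conditions on $t$ give $\sqrt KL^4\leq KL\leq K^2/(t\epsilon^2)$, so the first term dominates.
\end{proof}

\subsection{Techniques}\label{sec:techniques}

Both upper bounds separate two jobs. One is to improve the estimates for \textit{most} of the unfinished measurements, which small batches can do. The other is to find out \textit{which} measurements are unfinished. Only the second job forces a minimum batch size, and it is a testing problem. If progress is tracked in a $\chi^2$-type norm, then one test costs $O(\sqrt K/\epsilon^2)$ copies. A lemma of \cite{JHL,GPSTW} runs all the tests together on batches that are larger by a logarithmic factor.

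For Theorem~\ref{thm:logd}, the first job is done by stochastic matrix multiplicative weights. A dimension-free bound needs a different method, since there is no bounded entropy to spend. We show that the pretty good measurement on $t$ copies yields a vector whose correlation with the current error is about $\gamma=t\epsilon^2/K$. We add up such vectors, choosing each orthogonal to the sum so far. A stopping argument shows that after $O(a/\gamma^2+1/\gamma)$ batches, some partial sum has squared correlation $a$ with the error, with constant probability. With $a=1/L$, the repetitions needed to shrink the error also supply the confidence needed for all $M$ measurements. This is why the leading term has no logarithm.

For Theorem~\ref{thm:tradeoff}, we bias $\Theta(1/\epsilon^2)$ random measurements at once and bound the Fisher information of a batch. A norm inequality controls the small coordinates of the score, and a tail bound controls the large ones.

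For Theorem~\ref{thm:threshold}, we hide a slightly nonuniform distribution in one of $M$ random measurements. An uncertainty relation for $t$ copies shows that a batch reveals almost nothing about the outcomes of a typical measurement. Below the testing threshold, the outcomes of the biased measurement are too close to uniform for it to be an exception.

\subsection{Related Works}\label{sec:related}

\textbf{Dimension-free shadow tomography.} Refs.~\cite{JHL,GPSTW} prove the bound $O(\log^2M/\epsilon^2)$ for two outcomes. We borrow their method of analyzing a pretty good measurement under a prior and then applying minimax. Lemma~\ref{lem:tests} is their result, and we include a proof for completeness. Lemma~\ref{lem:corr} is a variant of the bounds of Barnum and Knill \cite{BK} and Mishra, Lami, and Wilde \cite{MLW}. We do not improve the $\log^2M$ bound for unrestricted measurements.

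\textbf{Shadow tomography with few-copy measurements.} The previous work we know of concerns expectation values. Chen, Gong, and Ye \cite{CGY} show that beating $1/\epsilon^4$ for Pauli observables requires highly entangled measurements. Li \cite{Li}, using a construction of N\"oller et al.\ \cite{NTGK}, shows that polylogarithmic sample complexity at constant error requires $t=\Omega(\log M)$. Theorem~\ref{thm:threshold} adds the dependence on $K$ and $\epsilon$. Li also reweights the observables on which a round fails, as we do in Section~\ref{sec:phases}. Chen, Gong, and Zhou \cite{CGZ} characterize few-copy estimation below an instance-dependent precision.

\textbf{State tomography with limited entanglement.} Bounding the Fisher information of a batch goes back to Gill and Massar \cite{GM}, and it underlies the recent lower bounds for tomography \cite{KLMR,NZ}. There the gain from batching is $\sqrt t$ and starts at $t=1$. Here, above the threshold, it is linear in $t$ and starts only near $t=K$.

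\textbf{Distribution testing.} That $O(\sqrt K/\epsilon^2)$ samples give a test tolerant to $\chi^2$ error is due to Acharya, Daskalakis, and Kamath \cite{ADK}. Our weights play the role of the flattening of Diakonikolas and Kane \cite{DK}. The hard distributions and their second-moment bound are those of Paninski \cite{Pan}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Norms and Empirical Distributions}

Call a distribution $\bm w$ on $[K]$ a \textit{weight vector} if $w_j\geq1/(3K)$ for all $j$. It defines the inner product $\ip{\bm x}{\bm y}_{\bm w}=\sum_jx_jy_j/w_j$. By Cauchy--Schwarz, $\|\bm x\|_1\leq\|\bm x\|_{\bm w}$. We write $\bm u$ for the uniform distribution.

\begin{lemma}\label{lem:var}
Let $\bm w$ be a weight vector, and let $\bm p,\bm q^0$ be distributions with $\bm q^0\leq3\bm w$ entrywise. Put $\kappa=3\sqrt K+\sqrt{3K}\|\bm p-\bm q^0\|_{\bm w}$. Let $\hat{\bm p},\hat{\bm p}'$ be the empirical distributions of two independent sets of $n$ samples from $\bm p$. Then $\E\|\hat{\bm p}-\bm p\|_{\bm w}^2\leq3K/n$, and for all $\bm v,\bm q\in\mathbb R^K$,
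\[
\Var\ip{\hat{\bm p}}{\bm v}_{\bm w}\leq\frac{\kappa\|\bm v\|_{\bm w}^2}n,\qquad
\Var\ip{\hat{\bm p}-\bm q}{\hat{\bm p}'-\bm q}_{\bm w}\leq\frac{2\kappa\|\bm p-\bm q\|_{\bm w}^2}n+\frac{\kappa^2}{n^2}.
\]
The last statistic has mean $\|\bm p-\bm q\|_{\bm w}^2$.
\end{lemma}
\begin{proof}
In the orthonormal coordinates $x_j/\sqrt{w_j}$, one sample has covariance $\Sigma\preceq\mathrm{diag}(p_j/w_j)$. Thus $\Tr\Sigma\leq3K$. Writing $\bm p=\bm q^0+(\bm p-\bm q^0)$ gives $\|\Sigma\|\leq\|\Sigma\|_{\mathrm{HS}}\leq(\sum_jp_j^2/w_j^2)^{1/2}\leq\kappa$. In these coordinates, with $\bm e=\bm p-\bm q$, the two variances equal $\bm v^T\Sigma\bm v/n$ and $2\bm e^T\Sigma\bm e/n+\Tr(\Sigma^2)/n^2$.
\end{proof}

\subsection{The Pretty Good Measurement}

We write $D(A\|B)=\Tr A(\log A-\log B)$. We use data processing and its consequence $D(A\|B)\geq\Tr A\cdot\log(\Tr A/\Tr B)$. We also use the Golden--Thompson inequality $\Tr e^{A+B}\leq\Tr e^Ae^B$, and Lieb's inequality \cite{Lieb}: for $A,B,T\succ0$,
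\begin{equation}\label{eq:lieb}
\Tr e^{\log A-\log T+\log B}\leq\int_0^\infty\Tr\left[A(T+s\I)^{-1}B(T+s\I)^{-1}\right]ds.
\end{equation}
For a POVM $(F_j)$ and real numbers $h_j$, we have $(\sum_jh_jF_j)^2\preceq\sum_jh_j^2F_j$.

Consider a finite ensemble in which the label $X$ has law $\mu$ and the state is $\tau_X$. Put $T=\sum_x\mu_x\tau_x$. The integral form of the \textit{pretty good measurement} (PGM) \cite{BT,GPSTW} has the elements
\[
G_y=\int_0^\infty(T+s\I)^{-1}\mu_y\tau_y(T+s\I)^{-1}ds,
\]
completed arbitrarily on $\ker T$. We denote its outcome by $Y$.

\begin{lemma}\label{lem:corr}
Let $\bm f$ map labels to a Euclidean space. Let $\bm V$ be the outcome of any measurement of $\tau_X$ with values in the same space. Then $\E\ip{\bm f(X)}{\bm f(Y)}\geq0$, and
\[
\E\ip{\bm f(X)}{\bm f(Y)}\cdot\E\|\bm V\|^2\geq\left(\E\ip{\bm f(X)}{\bm V}\right)^2.
\]
\end{lemma}
\begin{proof}
Use orthonormal coordinates, and let $(F_{\bm v})$ be the POVM of $\bm V$. Put $W_j=\sum_x\mu_xf_j(x)\tau_x$ and $O_j=\sum_{\bm v}v_jF_{\bm v}$. Take matrix entries in an eigenbasis of $T$ on its support, with eigenvalues $\lambda_b$. Since $\int_0^\infty(\lambda_b+s)^{-1}(\lambda_c+s)^{-1}ds\geq2/(\lambda_b+\lambda_c)$,
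\[
\E\ip{\bm f(X)}{\bm f(Y)}\geq\sum_{j,b,c}\frac{2|(W_j)_{bc}|^2}{\lambda_b+\lambda_c},\qquad
\E\|\bm V\|^2\geq\sum_j\Tr(TO_j^2)\geq\sum_{j,b,c}\frac{\lambda_b+\lambda_c}2|(O_j)_{bc}|^2.
\]
Now apply Cauchy--Schwarz to $\E\ip{\bm f(X)}{\bm V}=\sum_j\Tr(W_jO_j)$.
\end{proof}

\subsection{From Priors to the Worst Case}

\begin{lemma}\label{lem:minimax}
Let $\rho_\theta$ depend continuously on $\theta$ in a compact metric space $\Theta$. Let $g(\theta,o)$ be a bounded gain that is continuous in $\theta$, uniformly in the output $o$. Consider $t$-copy protocols with at most $R$ batches. Suppose that for every finitely supported prior on some fixed dense subset of $\Theta$, one of them has expected gain at least $v$. Then for every $\zeta>0$, one of them has expected gain at least $v-\zeta$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The expected gains of these protocols are uniformly equicontinuous in $\theta$. It therefore suffices to exceed $v-\zeta/2$ on a fine finite net in the dense subset. The vectors of gains on the net form a convex set, because protocols can be mixed. If this set missed the orthant $(v-\zeta/2,\infty)^{\mathrm{net}}$, a separating hyperplane would give a prior under which every protocol gains at most $v-\zeta/2$.
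\end{proof}

\section{Learning with Batches of Testing Size}\label{sec:testing}

In this section we explain how to run many tests together, and then prove Theorem~\ref{thm:logd}.

\subsection{Simultaneous Tests}

\begin{lemma}\label{lem:tests}
(Jeronimo, Huang, and Liu \cite{JHL}; Grewal et al.\ \cite{GPSTW}) Let $0\preceq F_1,\dots,F_J\preceq\I$ be tests on $n$ copies. There is a protocol with $O(\log(2J/\delta))$ batches of size $O(n\log2J)$ that has the following property for every $\rho$. With probability at least $1-\delta$, it accepts every $l$ with $\Tr(F_l\rho^{\otimes n})\geq2/3$ and rejects every $l$ with $\Tr(F_l\rho^{\otimes n})\leq1/3$.
\end{lemma}
\begin{proof}
Regard $\tau=\rho^{\otimes n}$ as one system, and assume $F_l\neq0,\I$. We find a measurement on at most $k=\lceil50\log2J\rceil$ copies of $\tau$ whose output $\bm y\in[0,1]^J$ satisfies $|\E y_l-\Tr(F_l\tau)|\leq1/8$ for all $l$ and $\tau$. Averaging independent runs and applying Hoeffding's inequality then proves the lemma.

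Apply Lemma~\ref{lem:minimax} with parameter $(\tau,l,s)$, where $s=\pm1$, and gain $s(y_l-\Tr(F_l\tau))$. Fix a finite prior on pairs $(X,I)$, where $\tau_X\succ0$ and $I=(l,s)$. Let $T_r=\E\tau_X^{\otimes r}$ and $T_r^I=\E[\tau_X^{\otimes r}\mid I]$. The Holevo information $\chi_r=\E_ID(T_r^I\|T_r)$ lies in $[0,\log2J]$, so $\chi_{r+1}-\chi_r\leq1/50$ for some $r<k$. Apply the PGM for the ensemble $\tau_X^{\otimes r}$, and output $y_l=\Tr(F_l\tau_Y)$ for all $l$.

Fix $I=(l,s)$, and let $\nu(b|x)$ be the law of the outcome of $(F_l,\I-F_l)$ on $\tau_x$. Define
\[
B_b=\E[\nu(b|X)\tau_X^{\otimes r}],\quad B_b^I=\E[\nu(b|X)\tau_X^{\otimes r}\mid I],\quad\Gamma_b=e^{\log T_r^I-\log T_r+\log B_b}.
\]
Let $P_I(b)=\E[\nu(b|X)\mid I]=\Tr B_b^I$ and $Q_I(b)=\E[\nu(b|Y)\mid I]$. Eq.~\eqref{eq:lieb} says that $\Tr\Gamma_b\leq Q_I(b)$. Measuring the last of $r+1$ systems and using data processing gives
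\[
D(T_{r+1}^I\|T_{r+1})-D(T_r^I\|T_r)\geq\sum_bD(B_b^I\|\Gamma_b)\geq\sum_bP_I(b)\log\frac{P_I(b)}{Q_I(b)}\geq2d_{TV}(P_I,Q_I)^2.
\]
Hence $\E_Id_{TV}(P_I,Q_I)\leq1/10$, and the expected gain is at least $-1/10$.
\end{proof}

\subsection{Stochastic Updates from Single Copies}

We now prove Theorem~\ref{thm:logd}. For a hypothesis state $\sigma$, let $\bm q_i(\sigma)$ be the outcome distribution of $\M_i$ on $\sigma$. Put
\[
\bm w_i(\sigma)=(\bm q_i(\sigma)+\bm u)/2,\qquad\ell_i(\sigma)=\|\bm p_i-\bm q_i(\sigma)\|^2_{\bm w_i(\sigma)}.
\]
In Lemma~\ref{lem:var} with $\bm q=\bm q^0=\bm q_i(\sigma)$, we have $\kappa\leq5\sqrt K\max\{\epsilon^2,\ell_i(\sigma)\}/\epsilon^2$. Compare the quadratic statistic with $3\epsilon^2/4$. By Chebyshev's inequality, this is a test on $O(\sqrt K/\epsilon^2)$ copies that accepts if $\ell_i(\sigma)\leq\epsilon^2/2$ and rejects if $\ell_i(\sigma)\geq\epsilon^2$, each with probability at least $2/3$.

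Set
\[
R=2\lceil\log_2M\rceil+2,\qquad\lambda=\frac{\epsilon^2}{1600K},\qquad n=\left\lceil\frac{200\log d}{\lambda\epsilon^2R}\right\rceil.
\]
Start with $\sigma=\I/d$ and all indices active. Perform the following round $R$ times, or until no index is active. The update is that of matrix multiplicative weights \cite{TRW,ACHKN}.
\begin{enumerate}
\item Repeat $n$ times. Choose a uniformly random active $i$, measure one copy with $\M_i$, and let $\bm Z$ be the indicator vector of the outcome. With $\bm q=\bm q_i(\sigma)$ and $\bm w=\bm w_i(\sigma)$, put $h_j=\lambda(Z_j-q_j)/w_j$ and $H=\sum_jh_jE_{i,j}$. Replace $\sigma$ by $\sigma'\propto e^{\log\sigma+H}$.
\item Let $\sigma^*$ be the hypothesis at the start of a uniformly random one of these $n$ steps. Use Lemma~\ref{lem:tests}, with $\delta=1/(10R)$, to test $\ell_i(\sigma^*)$ for all active $i$. For each accepted $i$, output $\bm q_i(\sigma^*)$ and deactivate $i$.
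\end{enumerate}
The hypothesis $\sigma$ carries over from one round to the next.

Since $\|H\|\leq2K\lambda\leq1$, we have $e^H\preceq\I+H+H^2$. The Golden--Thompson inequality gives
\[
D(\rho\|\sigma)-D(\rho\|\sigma')\geq\Tr(\rho H)-\log\Tr(\sigma e^H)\geq\Tr((\rho-\sigma)H)-\sum_jq_jh_j^2.
\]
Given $\sigma$ and $i$, the first term on the right has mean $\lambda\ell_i(\sigma)$. The sum is at most $2\lambda^2\|\bm Z-\bm q\|_{\bm w}^2\leq8K\lambda^2$. As $D(\rho\|\I/d)\leq\log d$, summing over all steps yields
\[
\E\sum_{\text{steps}}\ell_i(\sigma)\leq\frac{\log d}\lambda+8K\lambda Rn\leq\frac{Rn\epsilon^2}{100}.
\]
Call a round \textit{bad} if the average of $\ell_i(\sigma^*)$ over the active indices exceeds $\epsilon^2/4$. The expected number of bad rounds is at most $R/25$. So with probability at least $23/25$, fewer than $R/2$ rounds are bad. If the tests are correct, every round that is not bad deactivates at least half of the active indices, and every output has $\ell_i(\sigma^*)<\epsilon^2$. The protocol therefore succeeds with probability at least $23/25-1/10>2/3$.

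The updates use $Rn=O(K\log d/\epsilon^4+\log M)$ copies. The tests use $O(\log^2M)$ batches of size $O(\sqrt K\log M/\epsilon^2)$. This proves Theorem~\ref{thm:logd}.

\section{Dimension-Free Learning}\label{sec:dimfree}

In this section we prove Theorem~\ref{thm:dimfree}. Each measurement now has its own estimate $\bm q_i\in\mathbb R^K$ and its own weight vector $\bm w_i$. Norms and inner products for index $i$ are taken with respect to $\bm w_i$.

\subsection{Finding a Direction of Improvement}

\begin{lemma}\label{lem:direction}
Fix a set of active indices, a probability distribution $(\alpha_i)$ on it, and vectors $\bm q_i,\bm w_i$. Let $\Delta>0$, $0<a\leq1/2$, and $t\geq1$, and put
\[
\gamma=\frac\Delta{\Delta+3K/t},\qquad\eta=\sqrt{\frac{a\Delta}{108}},\qquad R=\left\lceil\frac{400^2a}{\gamma^2}+\frac{400}\gamma\right\rceil.
\]
There is a protocol with $R$ batches of size $t$ that outputs a list $\mathcal V_i$ of at most $2R$ unit vectors for each active $i$, with the following property. Whenever $\Delta/12\leq\|\bm p_i-\bm q_i\|^2\leq\Delta$ for all active $i$,
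\[
\sum_i\alpha_i\Pr\left[\ip{\bm p_i-\bm q_i}{\bm v}\geq2\eta\text{ for some }\bm v\in\mathcal V_i\right]\geq\frac13.
\]
\end{lemma}
\begin{proof}
The states satisfying the hypothesis form a compact set. Take the gain $\sum_i\alpha_i\phi(\max_{\bm v\in\mathcal V_i}\ip{\bm p_i-\bm q_i}{\bm v})$, where $\phi$ is $0$ below $2\eta$, is $1$ above $3\eta$, and is linear in between. An empty list contributes $0$. By Lemma~\ref{lem:minimax}, it suffices to reach $3\eta$ with probability at least $1/2$ for each $i$, when $\rho=\rho_X$ is drawn from a known finite prior on this set.

On each batch, apply the PGM for the ensemble $\rho_X^{\otimes t}$ under the current posterior. Call the outcomes $Y_1,\dots,Y_R$. These measurements do not depend on $i$, and the rest of the protocol is classical.

Fix $i$. Let $\bm e(x)=\bm p_i(\rho_x)-\bm q_i$ and $\hat{\bm e}(x)=\bm e(x)/\|\bm e(x)\|$. Starting from $\bm U_0=0$, define
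\begin{align*}
A_r&=\{x:|\ip{\hat{\bm e}(x)}{\bm U_l}|\leq\sqrt a\|\bm U_l\|\text{ for all }l\leq r\},\\
\bm f_r(x)&=\bm1[x\in A_r]\,\Pi_r\hat{\bm e}(x),\\
\bm U_{r+1}&=\bm U_r+\bm f_r(Y_{r+1}),
\end{align*}
where $\Pi_r$ projects onto the orthogonal complement of $\bm U_r$. The objects $\bm U_r$, $A_r$ and $\bm f_r$ are determined by $Y_{\leq r}$. By orthogonality, $\|\bm U_r\|^2\leq r$.

The list $\mathcal V_i$ consists of $\pm\bm U_r/\|\bm U_r\|$ for the nonzero $\bm U_r$. If $X\notin A_R$, one of these has inner product more than $\sqrt{a\Delta/12}=3\eta$ with $\bm e(X)$. So suppose, for a contradiction, that $\Pr[X\in A_R]\geq1/2$.

Condition on $Y_{\leq r}$. Apply Lemma~\ref{lem:corr} with $\bm V=\hat{\bm p}-\bm q_i$, where $\hat{\bm p}$ is the empirical distribution that $\M_i$ would produce on the batch. By Lemma~\ref{lem:var}, $\E\|\bm V\|^2\leq\Delta+3K/t$. Also $\E[\bm V\mid X]=\bm e(X)$, and for $x\in A_r$,
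\[
\ip{\bm f_r(x)}{\bm e(x)}\geq(1-a)\|\bm e(x)\|\geq\sqrt{\Delta/48}.
\]
The lemma gives $\E[\ip{\bm f_r(X)}{\bm f_r(Y_{r+1})}\mid Y_{\leq r}]\geq\gamma\Pr[X\in A_r\mid Y_{\leq r}]^2/48$. Since $\bm f_r$ takes values in the range of $\Pi_r$, Jensen's inequality yields
\[
\E\left[\bm1[X\in A_r]\,\ip{\hat{\bm e}(X)}{\bm U_{r+1}-\bm U_r}\right]\geq\gamma/192.
\]
Let $r^*\geq1$ be the first $r$ with $X\notin A_r$, or $R$ if there is none. Summing over $0\leq r<R$ gives
\[
R\gamma/192\leq\E\ip{\hat{\bm e}(X)}{\bm U_{r^*}}\leq\E\ip{\hat{\bm e}(X)}{\bm U_{r^*-1}}+1\leq\sqrt{aR}+1.
\]
But the choice of $R$ makes $R\gamma/384$ larger than both $\sqrt{aR}$ and $1$.
\end{proof}

\subsection{Shrinking All Errors}\label{sec:phases}

The protocol runs in phases $\Delta=K,K/2,K/4,\dots$. A phase starts with distributions $\bm q_i$ and weight vectors $\bm w_i$ such that
\begin{equation}\label{eq:invariant}
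\bm q_i\leq3\bm w_i\quad\text{and}\quad\|\bm p_i-\bm q_i\|_{\bm w_i}^2\leq\Delta\qquad\text{for all }i.
\end{equation}
Initially $\bm q_i=\bm w_i=\bm u$. Once $\Delta\leq\epsilon^2$, we output the $\bm q_i$. There are $O(L)$ phases.

The weights stay fixed during a phase. By Eq.~\eqref{eq:invariant}, Lemma~\ref{lem:var} applies throughout the phase with $\kappa\leq3\sqrt K+\sqrt{3K\Delta}$. Hence
\[
n_\Delta=O\left(\frac{\sqrt K}a\left(\frac1\Delta+\frac1{\sqrt\Delta}\right)\right)
\]
copies suffice for each of the following tests to be correct with probability $2/3$, as long as $\|\bm p_i-\bm q_i\|^2\leq\Delta$. Here $\eta$ is as in Lemma~\ref{lem:direction}.
\begin{itemize}
\item The \textit{norm test} accepts if $\|\bm p_i-\bm q_i\|^2\leq\Delta/12$, and rejects if $\|\bm p_i-\bm q_i\|^2\geq\Delta/6$.
\item The \textit{direction test} for a unit vector $\bm v$ accepts if $\ip{\bm p_i-\bm q_i}{\bm v}\geq2\eta$, and rejects if $\ip{\bm p_i-\bm q_i}{\bm v}\leq\eta$.
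\end{itemize}

At the start of a phase, make all indices active and set counters $c_i=0$. Then repeat the following $S=O(L)$ times.
\begin{enumerate}
\item Run the norm tests for the active indices by Lemma~\ref{lem:tests}, and deactivate those accepted.
\item Run Lemma~\ref{lem:direction} with $\alpha_i\propto2^{-c_i}$ and batch size $t_\Delta=\min\{t,\lceil K/\Delta\rceil\}$.
\item Run the direction tests for all active $i$ and all $\bm v\in\mathcal V_i$ by Lemma~\ref{lem:tests}. For each $i$ with an accepted vector, choose one such $\bm v$, replace $\bm q_i$ by $\bm q_i+\eta\bm v$, and increase $c_i$ by one.
\end{enumerate}
At the end, project $\bm q_i$ onto the probability simplex in the norm $\|\cdot\|_{\bm w_i}$. Then replace $\bm w_i$ by $(\bm w_i+\bm q_i+\bm u)/3$.

\textbf{Correctness.} There are $O(L^2)$ calls to Lemma~\ref{lem:tests}. Choose their failure probabilities to sum to at most $1/10$. As long as no call has failed, each update lowers $\|\bm p_i-\bm q_i\|^2$ by at least $2\eta^2-\eta^2=\eta^2$, so $c_i\leq108/a\leq108L$. Moreover, after step 1 the hypothesis of Lemma~\ref{lem:direction} holds.

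Let $W=\sum_{i\text{ active}}2^{-c_i}$, and set $W=0$ once a call has failed. By Lemma~\ref{lem:direction}, each repetition multiplies $W$ by at most $5/6$ in conditional expectation. So the probability that no call fails and some index is still active at the end is at most $2^{108L}M(5/6)^S$. For a suitable $S=O(L)$, these probabilities sum to at most $1/10$ over all phases.

Otherwise every index ends the phase with $\|\bm p_i-\bm q_i\|^2\leq\Delta/6$. The projection does not increase this quantity, and the change of weights at most triples it. Thus Eq.~\eqref{eq:invariant} holds with $\Delta/2$.

\textbf{Sample complexity.} Since $\Delta t_\Delta\leq2K$, we have $\gamma\geq\Delta t_\Delta/(5K)$. One execution of step 2 therefore uses
\[
Rt_\Delta=O\left(\frac{aK^2}{\Delta^2t_\Delta}+\frac K\Delta\right)=O\left(\frac{aK^2}{\Delta^2t}+\frac K\Delta\right)
\]
copies. Each call to Lemma~\ref{lem:tests} involves at most $2RM=e^{O(L)}$ tests, so it uses $O(L)$ batches of size $O(n_\Delta L)$. Every phase has $\Delta>\epsilon^2$, so this size is $O(\sqrt KL/(a\epsilon^2))$, which is at most $t$. The total number of copies is
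\[
\sum_\Delta O(L)\cdot\left(\frac{aK^2}{\Delta^2t}+\frac K\Delta+n_\Delta L^2\right)=O\left(aL\cdot\frac{K^2}{t\epsilon^4}+\frac{KL}{\epsilon^2}+\frac{\sqrt KL^3}{a\epsilon^2}\right),
\]
because each sum is geometric. This proves Theorem~\ref{thm:dimfree}.

\section{The Lower Bounds}\label{sec:lower}

Let $k=\lfloor K/2\rfloor$. Our measurements have outcomes $(j,b)\in[k]\times\{\pm1\}$, together with one outcome that never occurs if $K$ is odd. An instance can be padded with more measurements or more dimensions, so it suffices to construct one within the stated bounds on $M$ and $d$.

\subsection{The Cost of Small Batches}

We prove Theorem~\ref{thm:tradeoff}. The following lemma is a finite-dimensional form of Voiculescu's inequality for free variables \cite{Voi}.

\begin{lemma}\label{lem:free}
For every $m\geq1$ there are $m$ projective measurements $(P_{i,j,b})_{j,b}$, in a dimension $d\leq4m^2k$, with all projectors of rank $d/(2k)$ and with the following properties. The operators $A_{ij}=P_{i,j,+}-P_{i,j,-}$ are orthogonal in the Hilbert--Schmidt inner product, and for all $\bm z\in\mathbb R^{m\times k}$,
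\begin{equation}\label{eq:free}
\Big\|\sum_{i,j}z_{ij}A_{ij}\Big\|\leq60\|\bm z\|_*,\qquad\text{where }\|\bm z\|_*=\max\{\|\bm z\|_\infty,\|\bm z\|_2/\sqrt k\}.
\end{equation}
\end{lemma}
\begin{proof}
In dimension $d_0=2mk$, conjugate a fixed measurement with projectors of rank $m$ by independent Haar unitaries. Fix $\bm z$ with $\|\bm z\|_*\leq1$ and a unit vector $v$. The operators $X_i=\sum_jz_{ij}A_{ij}$ are independent and traceless, with $\|X_i\|\leq1$ and $\sum_i\Tr X_i^2\leq d_0$.

A standard complex Gaussian vector has a uniform direction and an independent squared length of mean $d_0$. Jensen's inequality over the length gives
\[
\E e^{d_0\ip v{X_iv}/2}\leq\det(\I-X_i/2)^{-1}\leq e^{\Tr X_i^2/4}.
\]
The same holds for $-X_i$, so $\Pr[|\ip v{\sum_iX_iv}|>15]\leq2e^{-7.25d_0}$. Take a union bound over a $1/4$-net of at most $81^{d_0}$ unit vectors and a $1/2$-net of at most $5^{d_0}$ points in the unit ball of $\|\cdot\|_*$. The total probability is below one. Each net loses a factor $2$, which gives Eq.~\eqref{eq:free}.

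For orthogonality, add a register of dimension $2^{\lceil\log_2m\rceil}$, and choose $m$ distinct Walsh characters on its basis. Let measurement $i$ multiply its outcome $b$ by the value of the $i$-th character. Eq.~\eqref{eq:free} still holds in each block, because $\|\cdot\|_*$ is invariant under changes of sign.
\end{proof}

Set $\beta=1000\epsilon$ and $m=\lfloor(120\beta)^{-2}\rfloor$. For $\epsilon\leq\epsilon_0$ we have $1\leq m\leq1/\epsilon^2$ and $4m^2k\leq K/\epsilon^4$. For $\bm z\in[-1,1]^{m\times k}$, define
\[
\rho_{\bm z}=\frac1d\Big(\I+\beta\sum_{i,j}z_{ij}A_{ij}\Big).
\]
By Lemma~\ref{lem:free}, $\rho_{\bm z}\succeq\I/(2d)$ and $\Tr(A_{ij}\rho_{\bm z})=\beta z_{ij}/k$.

\begin{lemma}\label{lem:fisher}
For every $\bm z$ and every POVM on $\rho_{\bm z}^{\otimes n}$, the Fisher information matrix of the outcome has trace $O(\beta^2n(n/k+\log2m))$.
\end{lemma}
\begin{proof}
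Write $\rho=\rho_{\bm z}$. Let the POVM be $(F_y)$, with outcome probabilities $P(y)$. The states $\omega_y=(\rho^{1/2})^{\otimes n}F_y(\rho^{1/2})^{\otimes n}/P(y)$ satisfy $\E_y\omega_y=\rho^{\otimes n}$. Define
\[
\varphi_y(B)=\Tr\Big[\omega_y\sum_{s=1}^n\big(\rho^{-1/2}B\rho^{-1/2}/d\big)^{(s)}\Big],
\]
where the superscript indicates the copy. This is a positive linear functional with $\varphi_y(\I)\leq2n$. Put $g_{ij}=\varphi_y(A_{ij})$. Then $\partial\log P(y)/\partial z_{ij}=\beta g_{ij}$, so the trace we want is $\beta^2\E_y\|\bm g\|_2^2$.

Let $\theta=2n/k+2\log m$, and let $\bar{\bm g}$ be $\bm g$ with its entries clipped to $[-\theta,\theta]$. By Eq.~\eqref{eq:free},
\[
\|\bar{\bm g}\|_2^2\leq\sum_{i,j}\bar g_{ij}g_{ij}=\varphi_y\Big(\sum_{i,j}\bar g_{ij}A_{ij}\Big)\leq120n\max\{\theta,\|\bar{\bm g}\|_2/\sqrt k\}.
\]
Hence $\|\bar{\bm g}\|_2^2=O(n\theta+n^2/k)$ for every outcome.

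For the remainder, note that $|g_{ij}|\leq x_{ij}:=\varphi_y(A_{ij}^2)$. The operator $B=\rho^{-1/2}A_{ij}^2\rho^{-1/2}/d$ satisfies $0\preceq B\preceq2\I$ and $\Tr(\rho B)=1/k$. By Jensen's inequality,
\[
\E_ye^{x_{ij}/2}\leq\big(\Tr\rho e^{B/2}\big)^n\leq(1+1/k)^n\leq e^{n/k}.
\]
For $x\geq0$ we have $(x-\theta)_+^2\leq8e^{-\theta/2}(e^{x/2}-1)$. Therefore
\[
\E_y\|\bm g-\bar{\bm g}\|_2^2\leq8mk\,e^{-\theta/2}(e^{n/k}-1)=8k(1-e^{-n/k})\leq8n.
\]
Combining the two parts proves the lemma.
\end{proof}

Suppose a $t$-copy protocol solves Problem~\ref{prob:main} with $N$ copies. Repeat it $O(1)$ times, and select a run whose outputs are all within $2\epsilon$ of those of a majority of the runs. This gives error $3\epsilon$ with probability at least $0.999$. Let $\hat z_{ij}$ be $k(q_i(j,+)-q_i(j,-))/\beta$, clipped to $[-1,1]$. On success, $\sum_j|\hat z_{ij}-z_{ij}|\leq6\epsilon k/\beta$ for every $i$. So for all $\bm z$,
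\[
\E\|\hat{\bm z}-\bm z\|_2^2\leq mk(12\epsilon/\beta+0.004)=0.016mk.
\]

Now draw the $z_{ij}$ independently with density $\cos^2(\pi z/2)$, and let $\mathcal F(\bm z)$ be the Fisher information matrix of the transcript. The van Trees inequality \cite{GL} states that
\[
\E\|\hat{\bm z}-\bm z\|_2^2\geq\frac{(mk)^2}{\E\Tr\mathcal F(\bm z)+\pi^2mk}.
\]
Thus $\E\Tr\mathcal F(\bm z)\geq mk$. On the other hand, the Fisher information of an adaptive protocol is the expected sum of the conditional Fisher informations of its batches. Lemma~\ref{lem:fisher} gives $\Tr\mathcal F(\bm z)=O(\beta^2N(t/k+\log2m))$. Since $\beta=\Theta(\epsilon)$ and $m=\Theta(1/\epsilon^2)$, Theorem~\ref{thm:tradeoff} follows.

\subsection{The Threshold}

We prove Theorem~\ref{thm:threshold}. We need an uncertainty relation in total variation distance, in the spirit of \cite{FHS}, for the case where the same observable is measured on every copy.

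\begin{lemma}\label{lem:uncertainty}
Let $d_0=400Mt^22^t$. There are traceless Hermitian unitaries $X_1,\dots,X_M$ on $\mathbb C^{d_0}$ with the following property. Put $\Pi_{i,\bm b}=\bigotimes_{s=1}^t(\I+b_sX_i)/2$. Then every state $\omega$ on $(\mathbb C^{d_0})^{\otimes t}$ satisfies
\[
\frac1M\sum_{i=1}^M\sum_{\bm b\in\{\pm1\}^t}\left|\Tr(\omega\Pi_{i,\bm b})-2^{-t}\right|\leq\zeta,\qquad\text{where }\zeta=O\left(\frac{t+\log M}{\sqrt M}\right).
\]
\end{lemma}
\begin{proof}
Let $X_i=U_iXU_i^\dagger$, where $X$ is a fixed traceless Hermitian unitary and the $U_i$ are independent Haar unitaries. For functions $h_i:\{\pm1\}^t\to\{\pm1\}$, put
\[
H_i=\sum_{\bm b}h_i(\bm b)(\Pi_{i,\bm b}-2^{-t}\I)=\sum_{\emptyset\neq S\subseteq[t]}\hat h_i(S)\prod_{s\in S}X_i^{(s)}.
\]
Then $\|H_i\|\leq2$ and $\sum_S|\hat h_i(S)|\leq2^{t/2}$. It suffices to show that $\|\sum_iH_i\|\leq M\zeta$ for all $2^{M2^t}$ choices of the $h_i$. Fix one choice.

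We first bound the mean. Let $1\leq r\leq t$. By Schur--Weyl duality, the eigenvalues of $\E X_i^{\otimes r}$ are $s_\lambda(X)/s_\lambda(\I)$ for partitions $\lambda$ of $r$. Here
\[
s_\lambda(X)=\frac1{r!}\sum_{\pi\in S_r}\chi_\lambda(\pi)\prod_{\text{cycles }c\text{ of }\pi}\Tr X^{|c|},
\]
and $|\chi_\lambda(\pi)|\leq\chi_\lambda(\mathrm{id})$. The identity term vanishes because $\Tr X=0$. The other permutations satisfy
\[
\sum_{\pi\neq\mathrm{id}}d_0^{\#\mathrm{cycles}(\pi)}=d_0(d_0+1)\cdots(d_0+r-1)-d_0^r\leq r^2d_0^{r-1}.
\]
Using this for both $s_\lambda(X)$ and $s_\lambda(\I)$ gives $\|\E X_i^{\otimes r}\|\leq r^2/(d_0-r^2)\leq2t^2/d_0$. Hence $\|\E H_i\|\leq1/M$.

By the matrix Hoeffding inequality \cite{Tro}, a sum of $M$ independent centered Hermitian matrices of dimension $D$ and norm $O(1)$ has expected norm $O(\sqrt{M\log D})$. With $D=d_0^t$, we obtain $\E\|\sum_iH_i\|=O(\sqrt M(t+\log M))$.

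Finally, we use concentration on products of unitary groups \cite[Theorem 5.17]{Mec}. A function of $U_1,\dots,U_M$ that is $\ell$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics exceeds its mean by $s$ with probability at most $e^{-(d_0-2)s^2/(24\ell^2)}$. For $\|\sum_iH_i\|$ we may take $\ell=4t\sqrt M$. With $s=\sqrt M$, the probability is at most $e^{-M2^t}$. A union bound over the $h_i$ completes the proof.
\end{proof}

On $\mathbb C^k\otimes\mathbb C^{d_0}$, let $\M_i$ have the elements $|j\rangle\langle j|\otimes(\I+bX_i)/2$. Now set $\beta=5\epsilon$. For $\bm z\in\{\pm1\}^k$, define
\[
p_{\bm z}(j,b)=\frac{1+\beta z_jb}{2k},\qquad\rho_{i,\bm z}=\sum_{j,b}p_{\bm z}(j,b)\,|j\rangle\langle j|\otimes\frac{\I+bX_i}{d_0},\qquad\rho_0=\frac\I{kd_0}.
\]
On $\rho_0$, every $\M_i$ is uniform on its $2k$ outcomes. On $\rho_{i,\bm z}$, the measurement $\M_i$ has distribution $p_{\bm z}$, which is at distance $2.5\epsilon$ from uniform. So for every $(i,\bm z)$, the transcripts of a successful protocol on $\rho_0$ and on $\rho_{i,\bm z}$ are at total variation distance at least $1/3$.

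\begin{lemma}\label{lem:batch}
Let $t$ be as in Theorem~\ref{thm:threshold}. For a POVM $F$ on $t$ copies, write $F(\cdot)$ for its outcome distribution. For uniformly random $i$ and $\bm z$,
\[
\E_{i,\bm z}\,d_{TV}\big(F(\rho_{i,\bm z}^{\otimes t}),F(\rho_0^{\otimes t})\big)\leq M^{1/20}\sqrt\zeta.
\]
\end{lemma}
\begin{proof}
For $\bm j\in[k]^t$, let $F^{\bm j}$ be the POVM with elements $F_y^{\bm j}=\langle\bm j|F_y|\bm j\rangle$. Put
\[
g_i(\bm j,\bm b)=d_{TV}\big(F^{\bm j}(2^t\Pi_{i,\bm b}/d_0^t),F^{\bm j}(\I/d_0^t)\big)\in[0,1].
\]
The labels $\bm j$ are uniform under both states. By convexity, the distance in the lemma is therefore at most the mean of $g_i$ under $p_{\bm z}^{\otimes t}$.

Let $\E_0$ denote the mean over uniform $(\bm j,\bm b)$. For fixed $\bm j$, put $\omega_y=F_y^{\bm j}/\Tr F_y^{\bm j}$, omitting zero elements. Then
\[
2^{-t}\sum_{\bm b}g_i(\bm j,\bm b)=\frac12\sum_y\frac{\Tr F_y^{\bm j}}{d_0^t}\sum_{\bm b}\left|\Tr(\omega_y\Pi_{i,\bm b})-2^{-t}\right|.
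\]
Lemma~\ref{lem:uncertainty} gives $\E_i\E_0g_i\leq\zeta$. Let $\Lambda$ be the density of $\E_{\bm z}p_{\bm z}^{\otimes t}$ with respect to the uniform distribution. By Cauchy--Schwarz and $g_i^2\leq g_i$, the quantity in the lemma is at most $\E_i\E_0[\Lambda g_i]\leq(\zeta\,\E_0\Lambda^2)^{1/2}$. Finally,
\[
\E_0\Lambda^2=\E_{\bm z,\bm z'}\Big(1+\frac{\beta^2}k\sum_jz_jz_j'\Big)^t\leq\cosh^k\Big(\frac{t\beta^2}k\Big)\leq\exp\Big(\min\Big\{t\beta^2,\frac{t^2\beta^4}{2k}\Big\}\Big).
\]
The hypothesis gives $t\beta^2\leq\max\{\sqrt{K\log M},\log M\}/10$. Since $k\geq K/3$, the right side is at most $M^{1/10}$.
\end{proof}

A protocol that uses $N$ copies has at most $N$ batches, and we may pad each of them to size $t$. Couple its runs on $\rho_0$ and $\rho_{i,\bm z}$ one batch at a time. The distance between the transcripts is at most the sum of the expected distances between the next-outcome distributions, where the history is drawn under $\rho_0$. That history is independent of $(i,\bm z)$. Averaging over $(i,\bm z)$ and applying Lemma~\ref{lem:batch} gives $1/3\leq NM^{1/20}\sqrt\zeta$. This proves Theorem~\ref{thm:threshold}.

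\section{Open Problems}\label{sec:open}

We have located the batch size at which shadow tomography of $K$-outcome measurements becomes sample-efficient, and found the sample complexity above it, both up to logarithmic factors. Several questions remain.

\textbf{Dependence on the Dimension.}

(1) For $t<K$ above the threshold, our upper bound is roughly $(K/\epsilon^4)\min\{\log d,K/t\}$. Our lower bound does not contain the second factor. Is it necessary?

(2) Theorem~\ref{thm:threshold} uses a dimension exponential in $t$. Does the same threshold hold when $d=\mathrm{poly}(M,K,1/\epsilon)$?

\textbf{The Exact Threshold.}

(3) Do batches of size $O((\sqrt{K\log M}+\log M)/\epsilon^2)$ suffice? This would follow from a version of Lemma~\ref{lem:tests} that takes full advantage of the quadratic form of the norm test.

\textbf{Computational Complexity.}

(4) Our protocols are obtained by minimax. Li \cite{Li} gives polynomial-time shadow tomography for observables specified by circuits. Can the tradeoff of Theorem~\ref{thm:dimfree} be achieved in polynomial time in that model?

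\end{document}
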